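# A One-Energy Convergence Proof for the Distributed Accelerated Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed accelerated gradient (DAG) method of Sharma, Narayanan and Balamurugan minimizes a sum of convex functions on $\mathbb{R}^n$ over a time-varying network. Their main theorem assumes that a minimizer exists, that the gradients are bounded and $L$-Lipschitz, and that the doubly stochastic weights approach exact averaging geometrically. For step size $s\le 1/L$ and momentum parameter $\alpha>3$, it gives an $o(1/k^2)$ objective error, $o(1/k)$ increments and convergence of the iterates at every agent. We give a short, self-contained proof of this theorem. All of its conclusions follow from the fact that one energy, centered at a suitable cluster point, tends to zero. The proof needs no Gronwall lemma, no Opial lemma and no separate argument for the iterates.

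## 1. Introduction

We study the problem

$$\min_{x\in\mathbb{R}^n}\ \mathcal{F}(x)=\sum_{i=1}^m f_i(x), \tag{1}$$

where the convex function $f_i$ is known only to agent $i$, and the agents exchange vectors along the edges of a graph. Sharma, Narayanan and Balamurugan [12] proposed the DAG method for (1). Their Theorem 2 carries the results of Attouch and Peypouquet [1] on Nesterov's scheme over to this setting.

The analysis outlined in [12] treats DAG as a Nesterov scheme with perturbed gradients and follows [1]. That route has four stages: an energy estimate, a Gronwall argument for the perturbation, a second energy estimate for the little-$o$ rates, and a third recursion combined with Opial's lemma for the iterates.

**Contributions:** We prove [12, Theorem 2] under its original hypotheses, including the endpoint $s=1/L$. After an elementary consensus bound, the proof consists of one energy inequality and one use of the Bolzano–Weierstrass theorem. The ingredients have precedents, which we credit at the end of Section 4. The simplification lies in combining them so that the rates and the convergence of the iterates become a single statement. As a by-product, the bounded-gradient assumption can be dropped, and geometric mixing can be weakened to a summability condition.

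**Paper organization:** Sections 2 and 3 recall the setting and the algorithm. Section 4 contains the complete proof and compares it with earlier ones. Section 5, which the main proof does not use, weakens the assumptions.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and put $J=\frac1m\mathbf{1}\mathbf{1}^\top$. The mean and the disagreement of $x=(x^1,\dots,x^m)\in\mathbb{R}^{mn}$ are

$$\bar x=\frac1m\sum_{i=1}^m x^i,\qquad \sigma(x)=\Big(\frac1m\sum_{i=1}^m\|x^i-\bar x\|^2\Big)^{1/2}.$$

The function $\sigma$ is a seminorm, and expanding the squares gives

$$\frac1m\sum_{i=1}^m\|x^i-z\|^2=\|\bar x-z\|^2+\sigma(x)^2\qquad\text{for all } z\in\mathbb{R}^n. \tag{2}$$

## 2. Model and Assumptions

The agents work in synchronous rounds. In round $k$ they communicate over a graph $G_k$ on $\{1,\dots,m\}$, with weight matrix $W(k)\in[0,1]^{m\times m}$. We keep the hypotheses of [12] and their numbering.

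1. Problem (1) has a non-empty solution set $X^\star$.
2. Every $f_i$ is convex and differentiable, and $\nabla f_i$ is $L$-Lipschitz.
3. There is a constant $B$ with $\|\nabla f_i(x)\|\le B$ for all $i$ and $x$.
4. Every $G_k$ is a simple undirected graph.
5. The weights have the following properties.
   - (a) All row sums and column sums of $W(k)$ equal $1$.
   - (b) The diagonal of $W(k)$ is positive, and its positive off-diagonal entries correspond exactly to the edges of $G_k$.
   - (c) For some $C_1>0$ and $\gamma\in(0,1)$,

$$\rho_k:=\|W(k)-J\|\le C_1\gamma^k. \tag{3}$$

In [12], condition (3) is written with the entries $W_{ij}(k)$. Reading it entrywise, or in any other matrix norm, changes only $C_1$. Assumptions 4 and 5b describe the network and play no part in the proof.

The only fact about smooth functions that we use is the descent lemma: if $\nabla g$ is $L$-Lipschitz, then

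$$g(u)\le g(y)+\langle\nabla g(y),u-y\rangle+\tfrac L2\|u-y\|^2\qquad\text{for all }u,y. \tag{4}$$

## 3. Distributed Accelerated Gradient (DAG) algorithm

> **Algorithm 1** (DAG [12], at agent $i$). Fix $0<s\le 1/L$ and $\alpha>0$, and set $y_0^i=v_0^i=0$. For $k=1,2,\dots$, compute
>
> $$x_k^i=y_{k-1}^i-s\nabla f_i(y_{k-1}^i),\qquad v_k^i=\sum_{j=1}^mW_{ij}(k)\,x_k^j,\qquad y_k^i=v_k^i+\frac{k-1}{k+\alpha-1}\,(v_k^i-v_{k-1}^i).$$

The value of $v_0^i$ is immaterial, since its coefficient is zero. Put

$$a=\alpha-1,\qquad t_k=k+a,\qquad p_k=(k-1)(\bar v_k-\bar v_{k-1}),$$

and let $\nabla F(y)=(\nabla f_1(y^1),\dots,\nabla f_m(y^m))$. For $k\ge1$, the stacked iterates satisfy

$$v_{k+1}=(W(k+1)\otimes I_n)\big(y_k-s\nabla F(y_k)\big),\qquad y_k=v_k+\frac{k-1}{t_k}(v_k-v_{k-1}). \tag{5}$$

Mixing preserves means by Assumption 5a, so

$$\bar v_{k+1}=\bar y_k-\frac sm\sum_{i=1}^m\nabla f_i(y_k^i),\qquad t_k(\bar y_k-\bar v_k)=p_k. \tag{6}$$

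## 4. Convergence analysis

From now on $\alpha>3$, so that $a>2$. We normalize the objective by setting

$$f=\frac1m(\mathcal F-\min\mathcal F)\ge0,\qquad \Delta_k=f(\bar v_k).$$

We first show that the agents agree up to a geometrically small error.

**Lemma 1** *Under Assumptions 3, 5a and 5c, both $\sigma(v_k)$ and $\sigma(y_k)$ are $O(\gamma^k)$.*

*Proof.* Assumption 5a gives $(I-J)W(k)=(W(k)-J)(I-J)$. Hence mixing with $W(k)$ multiplies $\sigma$ by at most $\rho_k$, and (5) yields

$$\sigma(v_{k+1})\le\rho_{k+1}\big(\sigma(y_k)+s\,\sigma(\nabla F(y_k))\big),\qquad \sigma(y_k)\le2\sigma(v_k)+\sigma(v_{k-1}). \tag{7}$$

By (2) with $z=0$, we have $\sigma(\nabla F(y_k))\le B$. For all large $k$ we have $\rho_{k+1}\le1/4$, and then

$$\sigma(v_{k+1})\le\max\{\sigma(v_k),\ \sigma(v_{k-1}),\ sB\}.$$

So $\sigma(v_k)$ is bounded. Substituting this bound into (7) proves the lemma. ∎

Next, the means satisfy the usual inequality for a gradient step, with an error that does not depend on the test point.

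**Lemma 2** *Under Assumptions 1, 2 and 5a, for all $k\ge1$ and $z\in\mathbb{R}^n$,*

$$2s\Delta_{k+1}+\|\bar v_{k+1}-z\|^2\le 2sf(z)+\|\bar y_k-z\|^2+\sigma(y_k)^2. \tag{8}$$

*Proof.* Write $u=\bar v_{k+1}$. Apply (4) to $f_i$ at $y_k^i$, using $L\le1/s$, and bound $f_i(y_k^i)\le f_i(z)+\langle\nabla f_i(y_k^i),y_k^i-z\rangle$ by convexity. This gives

$$f_i(u)-f_i(z)\le\langle\nabla f_i(y_k^i),u-z\rangle+\frac1{2s}\|y_k^i-u\|^2.$$

Multiply by $2s$ and average over $i$. By (6) and (2),

$$\begin{aligned}2s\big(f(u)-f(z)\big)&\le2\langle\bar y_k-u,u-z\rangle+\|\bar y_k-u\|^2+\sigma(y_k)^2\\&=\|\bar y_k-z\|^2-\|u-z\|^2+\sigma(y_k)^2.\qquad∎\end{aligned}$$

Fix $\theta$ with $2/a<\theta<1$. This is where $\alpha>3$ is needed. For $x^\star\in X^\star$, define the energy

$$\mathcal E_k(x^\star)=2s\,t_{k-1}^2\Delta_k+\theta\,\|p_k+a(\bar v_k-x^\star)\|^2+(1-\theta)\|p_k\|^2. \tag{9}$$

Both squares have positive weight. Therefore each of the quantities

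$$k^2\Delta_k,\qquad \|p_k\|^2,\qquad \|\bar v_k-x^\star\|^2 \tag{10}$$

is at most a constant multiple of $\mathcal E_k(x^\star)$.

**Lemma 3** *Let $\varepsilon_k=t_k^2\,\sigma(y_k)^2$. Under Assumptions 1, 2 and 5a, for all $x^\star\in X^\star$ and $k\ge1$,*

$$\mathcal E_{k+1}(x^\star)+2s(\theta a-2)\,t_k\Delta_k+\frac{1-\theta}{k}\|p_{k+1}\|^2\le\mathcal E_k(x^\star)+\varepsilon_k. \tag{11}$$

*Proof.* Write $q_k=p_k+a(\bar v_k-x^\star)$. We multiply (8) by $t_k^2$ and use two test points.

For $z=(k\bar v_k+ax^\star)/t_k$, we have $t_k(\bar y_k-z)=q_k$ by (6), and $t_k(\bar v_{k+1}-z)=q_{k+1}$. Convexity gives $f(z)\le k\Delta_k/t_k$. Hence

$$2s\,t_k^2\Delta_{k+1}+\|q_{k+1}\|^2\le2s\,kt_k\Delta_k+\|q_k\|^2+\varepsilon_k.$$

For $z=\bar v_k$, we have $t_k(\bar y_k-z)=p_k$ and $t_k(\bar v_{k+1}-z)=(t_k/k)\,p_{k+1}$. Since $(t_k/k)^2\ge1+1/k$,

$$2s\,t_k^2\Delta_{k+1}+\big(1+\tfrac1k\big)\|p_{k+1}\|^2\le2s\,t_k^2\Delta_k+\|p_k\|^2+\varepsilon_k.$$

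Add these inequalities with weights $\theta$ and $1-\theta$. The coefficient of $2s\Delta_k$ on the right is

$$t_k^2-\theta a\,t_k\le t_{k-1}^2-(\theta a-2)\,t_k,$$

which gives (11). ∎

We can now prove the main theorem of [12].

**Theorem 4** *Let Assumptions 1–5 hold, and run Algorithm 1 with $0<s\le1/L$ and $\alpha>3$. Let $\tilde x\in X^\star$. There is a point $x^\infty\in X^\star$ such that, for every agent $i$:*

1. $\mathcal F(\bar v_k)-\mathcal F(\tilde x)=o(1/k^2)$;
2. $\mathcal F(v_k^i)-\mathcal F(\tilde x)=o(1/k^2)$;
3. $\|v_{k+1}^i-v_k^i\|=o(1/k)$;
4. $v_k^i\to x^\infty$.

*Proof.* Lemma 1 gives $\sum_k\varepsilon_k<\infty$. Summing (11) with $x^\star=\tilde x$ shows that $\mathcal E_k(\tilde x)$ is bounded, so $(\bar v_k)$ is bounded. It also shows that

$$\sum_{k\ge1}\frac1k\big(k^2\Delta_k+\|p_k\|^2\big)<\infty.$$

Since $\sum_k1/k=\infty$, there is a subsequence $(k_j)$ along which $k^2\Delta_k+\|p_k\|^2\to0$. By the Bolzano–Weierstrass theorem, we may also assume that $\bar v_{k_j}$ converges to a point $x^\infty$. Then $f(x^\infty)=\lim_j\Delta_{k_j}=0$, so $x^\infty\in X^\star$. Moreover, (9) shows that $\mathcal E_{k_j}(x^\infty)\to0$.

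Now apply (11) with $x^\star=x^\infty$:

$$\sup_{k\ge k_j}\mathcal E_k(x^\infty)\le\mathcal E_{k_j}(x^\infty)+\sum_{r\ge k_j}\varepsilon_r\longrightarrow0\qquad(j\to\infty).$$

Thus $\mathcal E_k(x^\infty)\to0$ along the whole sequence. By (10),

$$k^2\Delta_k\to0,\qquad k\|\bar v_{k+1}-\bar v_k\|\to0,\qquad\bar v_k\to x^\infty. \tag{12}$$

The first limit is claim 1. Claims 2–4 follow from (12), because $\|v_k^i-\bar v_k\|\le\sqrt m\,\sigma(v_k)=O(\gamma^k)$ and $\mathcal F$ is $mB$-Lipschitz. ∎

**Comparison with earlier proofs.** The most direct earlier route that we know regards the means as an inexact centralized method, as Chen and Ozdaglar [5] do, and then follows the proof of [1, Theorem 4], which is stated for $s<1/L$. Three parts of that proof disappear here.

- *The Gronwall argument.* A gradient error enters the energy of [1] through an inner product with a vector not yet known to be bounded. The error in (8) is a scalar already controlled by Lemma 1, so it is simply summed.
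- *The separate argument for the rates.* After its first energy estimate, [1] uses a second recursion to prove summability of the weighted increments, and then proves that a second energy has a limit. Here (11) gives both sums at once, and a subsequence is enough.
- *The separate argument for the iterates.* In [1], a second-order recursion for the squared distance to a minimizer leads to Opial's lemma. Here the iterates converge because the energy tends to zero.

Jang and Ryu [9] and Boţ, Fadili and Nguyen [4] prove convergence of the iterates in another way, by subtracting the energies at two cluster points and applying an averaging lemma. Salzo [11] extends this to inexact gradients with a Gronwall-type lemma. That argument can replace the third part above, but it does not supply the little-$o$ rates. The earlier methods do reach cases that ours does not: Hilbert spaces and composite objectives in [1, 4, 11], and $\alpha=3$ in [4, 9, 11]. These cases are not part of the theorem of [12].

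**Origin of the ingredients.** Lemma 2 expresses the fact that local gradients form an inexact oracle in the sense of Devolder, Glineur and Nesterov [7]. Jakovetić, Xavier and Moura [8, Lemma 3] use this idea with the smoothness constant doubled; see also [10]. Identity (2) avoids that doubling.

The two inequalities combined in Lemma 3 occur separately, without the error term, in [1]. With $\lambda=\theta a$, the quadratic part of (9) equals

$$\|p_k+\lambda(\bar v_k-x^\star)\|^2+\lambda(a-\lambda)\|\bar v_k-x^\star\|^2,$$

so the energy is of the type used in [2, 3]. In [3], convergence is obtained by comparing members of this family and applying Opial's lemma. The use of $\sum1/k=\infty$ comes from [1], and recentering at a cluster point is the classical device for quasi-Fejér sequences [6]. Subsequences with small rescaled velocity also appear in the continuous-time transcript appended to [9], where they serve to compare two cluster points.

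What we have not seen elsewhere is the recentering of the whole energy (9), which yields the three limits in (12) together.

## 5. Relaxing the Assumptions

The derivation of (12) used Assumptions 3 and 5c only to ensure that $\sum_k\varepsilon_k<\infty$. This makes both easy to weaken. The result below covers, for example, the quadratically regularized logistic loss in the experiments of [12], whose gradient is unbounded.

**Proposition 5** *Let Assumptions 1, 2 and 5a hold, and suppose that $\sum_kk^2\rho_k^2<\infty$. For $0<s\le1/L$ and $\alpha>3$, all four conclusions of Theorem 4 hold.*

*Proof.* Let $C$ denote constants independent of $k$, and put

$$M_k=1+\mathcal E_1(\tilde x)+\sum_{r=1}^k\varepsilon_r.$$

By (11) and $\sigma(y_k)^2\le\varepsilon_k$, we have $1+\mathcal E_k(\tilde x)+\sigma(y_k)^2\le M_k$. Hence (6) and (10) give $\|\bar y_k-\tilde x\|^2\le CM_k$. By (2) and Assumption 2,

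$$\sigma(\nabla F(y_k))^2\le\frac2m\sum_{i=1}^m\|\nabla f_i(\tilde x)\|^2+2L^2\big(\|\bar y_k-\tilde x\|^2+\sigma(y_k)^2\big)\le CM_k.$$

The inequalities (7) need only Assumption 5a. The first gives $\sigma(v_{k+1})^2\le C\rho_{k+1}^2M_k$. Since $M_k$ is nondecreasing, the second then gives, for $k\ge3$,

$$M_k=M_{k-1}+\varepsilon_k\le\big(1+Ck^2(\rho_k^2+\rho_{k-1}^2)\big)M_{k-1}.$$

The product of these factors converges, so $M_k$ is bounded. Thus $\sum_k\varepsilon_k<\infty$, and (12) follows as before. Also $\sigma(v_k)=O(\rho_k)=o(1/k)$. This proves claims 1, 3 and 4.

For claim 2, add the bounds (4) for $f(u+h)$ and $f(u-h)$, both taken at the base point $u$. Since $f(u-h)\ge0$, we get $f(u+h)\le2f(u)+L\|h\|^2$. Therefore

$$f(v_k^i)\le2\Delta_k+Lm\,\sigma(v_k)^2=o(1/k^2).\qquad∎$$

The mixing condition cannot be weakened much. Take $m=2$, $n=1$, $f_1(x)=\frac12(x-1)^2$, $f_2(x)=\frac12(x+1)^2$ and $s=1$. Let $W(k)=J+\rho_k(I-J)$ with $0\le\rho_k<1$. Then $x_k=(1,-1)$ and $v_k=(\rho_k,-\rho_k)$, so $\mathcal F(v_k^i)-\min\mathcal F=\rho_k^2$. In this example, claim 2 requires $\rho_k=o(1/k)$, while Proposition 5 covers $\rho_k=O(k^{-\beta})$ for every $\beta>1$.

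## 6. Conclusion

For $\alpha>3$, the energy (9) controls the rescaled objective error, the rescaled increments and the distance to a minimizer. Its dissipation makes the first two small along a subsequence, and compactness in $\mathbb{R}^n$ supplies a minimizer for which the third is small as well. Since the energy decreases up to summable errors, it tends to zero, and the theorem of [12] follows. The argument relies on finite dimension and on weights that approach exact averaging. It does not address $\alpha=3$ or a fixed sparse network.
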